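\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbf{C}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mono}{\rightarrowtail}

\begin{document}

\title{Universal propagation of rewriting in hierarchies of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmer and Oshurko showed that a sesqui-pushout rewrite of one object can be propagated through a hierarchy, provided that a factorization of the rule is supplied at every object it can reach and that these factorizations are composable. Both requirements are removed here, for finite hierarchies in any category with pullbacks, pushouts and final pullback complements over monos. Every finite family of linked rule applications, all expansive or all restrictive, is shown to have a universal propagation. For one rule in a partially ordered hierarchy, factorizations can thus be given at any set of objects. The propagation may have to change such an object more than its factorization asks, and a pairwise equation is shown to be necessary and sufficient for some valid update to avoid this. In the same setting, objects may instead be declared frozen, with no factorization given. The rules and shapes for which frozen objects can be checked separately are characterized and, for each fixed rule on finite sets or graphs, the complexity of deciding whether an update exists is classified by reduction to and from constraint satisfaction.
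\end{abstract}

\section{Introduction}

We study the update of knowledge stored as a \emph{hierarchy}: a finite diagram of graphs, or of objects of some other category, whose arrows are read as typings. Harmer and Oshurko \cite{HO} consider diagrams over a directed acyclic graph in which parallel paths agree; we call these \emph{ordered} hierarchies. Their main theorem concerns a sesqui-pushout (SqPO) rewrite of one object, the \emph{origin}. At each object that the rewrite can reach, the user supplies a \emph{factorization} of the rule, which says how much of the rule to propagate there. If the factorizations are \emph{composable} along every edge, the whole hierarchy can be updated. They point out that these two requirements can be onerous.

We show that neither is needed. We assume only that the category has pullbacks, pushouts and final pullback complements over monos. Any finite number of expansive (resp.\ restrictive) rules may be applied at once, with or without homomorphisms between them, and the shape may be any finite category. There is always an initial (resp.\ final) valid update, and it acts on each object by one rule application located where the given matches reach (Theorems \ref{t:fw} and \ref{t:bw}). For acyclic shapes it can be performed in place.

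\subsection*{Partial instructions}

A curator who refines a schema typically knows how a few data graphs should be retyped and has no opinion about the others. For one rule in an ordered hierarchy, we therefore allow arbitrary factorizations at an arbitrary set $S$ of objects. The universal update rewrites the origin exactly by the rule, and it is the update of \cite{HO} whenever the hypotheses of that paper hold.

If the instructions conflict, some object of $S$ is changed more than its own factorization asks. Theorems \ref{t:fwexact} and \ref{t:bwexact} say exactly when this is avoidable: one equation must hold for each pair of consecutive members of $S$. This condition is strictly weaker than composability. For finite graphs it can be tested in polynomial time, whereas testing composability is NP-complete.

\subsection*{Fixed meta-models}

In the \texttt{KAMI} system described in \cite{HO}, the meta-model must never change, and the user ensures this by giving types for all new elements. One would like instead to declare some objects of an ordered hierarchy \emph{frozen} and let the system find the factorizations. Theorem \ref{t:local} determines the pairs of a rule and a poset of frozen objects for which it suffices to examine each frozen object separately.

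Theorem \ref{t:complexity} treats the decision problem for a fixed rule on finite sets or graphs. It is in P for a class of rules that we call tame. For every other expansive rule it is NP-complete in general, and its complexity depends only on the permitted shapes of the frozen part. For restrictive rules the shape is irrelevant, and the rule alone determines whether the problem is in P or NP-complete.

\subsection*{Related work}

The closest work is \cite{HO}, with the thesis \cite{Osh} and the sequel \cite{HO2}; the case of one data graph and one schema appears in \cite{BF}. The sequel introduces rule homomorphisms, from which our links are taken, and \emph{rule hierarchies}. These have a rule at every node and a homomorphism on every edge, and are subject to an applicability condition. Theorem \ref{t:span} needs rules at only some nodes and has no such condition. Coupled rewriting of type and instance graphs is studied in \cite{MTL}, and rewriting over typing chains in \cite{WMR}.

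Our constructions adapt the pointwise formulas for Kan extensions, which underlie functorial data migration \cite{Spi}, and for dependent products of diagrams \cite{SV,FKL}. The idea of selecting an update by a universal property comes from the fibrational account of view updates \cite{JRW}. In particular, it is standard that a complete update of a full sub-diagram extends universally when enough limits or colimits exist. Here no such update is given, and the instructions need not be consistent with one another.

The correspondence between limits of finite sets and constraint satisfaction is also known \cite{HJO,AB}. The classification in Theorem \ref{t:complexity} combines our reductions with the theorems of Marx \cite{Marx}, Bulatov \cite{Bul} and Zhuk \cite{Zhuk}.

\section{Preliminaries}

In this section we fix our assumptions and notation. Composition is written by juxtaposition, from right to left.

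\subsection{Sesqui-pushout rewriting}

Throughout, $\C$ is a category with pullbacks (PBs), pushouts (POs) and final pullback complements (PBCs) over monos. Every slice $\C/A$ then has finite limits, and every coslice $A/\C$ has finite colimits. Unlike \cite{HO}, we do not assume image factorizations or that POs preserve monos.

For $x:X\to A$ and a mono $L\mono A$, we write $x^{-1}(L)$ for the subobject of $X$ obtained by PB. If $x$ maps a subobject of $X$ into a subobject of $A$, we write $x|$ for the restricted arrow.

An \emph{expansive rule} is an arrow $r:L\to R$. It is applied at an instance $m:L\mono A$ by taking a PO. A \emph{restrictive rule} is an arrow $r:K\to L$. It is applied at $m:L\mono A$ by taking the PBC \cite{DT}. This consists of $q:K\mono Q$ and $g:Q\to A$, forming a PB with $r$ and $m$, with the following universal property (UP). For every $x:X\to A$, restriction is a bijection
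\begin{equation}\label{e:pbc}
\{z:X\to Q \;:\; gz=x\}\;\cong\;\{y:x^{-1}(L)\to K \;:\; ry=x|\}.
\end{equation}
An SqPO rule \cite{CHHK} is a span $L\leftarrow K\to R$, applied as a restrictive rule followed by an expansive one.

\subsection{Hierarchies}

\paragraph{Definition}
A \emph{hierarchy} is a functor $G:\HH\to\C$ from a finite category $\HH$, its \emph{shape}. Objects of $\HH$ are called \emph{nodes}. We write $G_k$ for the object at $k$ and $h_p:G_k\to G_l$ for the image of $p:k\to l$. The arrows of hierarchies $G'$, $G^+$, $G^-$ are written $h'_p$, $h^+_p$, $h^-_p$. An \emph{expansive update} is a natural transformation $g:G\to G'$ to a hierarchy of the same shape, and a \emph{restrictive update} is a natural transformation $g:G'\to G$.

\medskip
Validity in the sense of \cite{HO} is the functoriality of $G'$, so every update is valid by definition. The hierarchy is \emph{ordered} if $\HH$ is a poset. We then write $h_{kl}$ for $k\le l$, and denote the origin by $0$. Nodes $s<t$ of a subset $S$ are \emph{consecutive} in $S$ if no node of $S$ lies strictly between them.

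\section{Forward propagation}

In this section we fix a hierarchy $G$ and consider expansive rules. We first construct the universal update and then compare it with given factorizations.

\subsection{Expansive specifications}

\paragraph{Definition}
An \emph{expansive specification} consists of finitely many requests and links. A \emph{request} $a$ is a node $n_a$, a rule $r_a:L_a\to R_a$ and an arrow $m_a:L_a\to G_{n_a}$, not necessarily monic. A \emph{link} $e:a\to b$ consists of $p_e:n_a\to n_b$, $\lambda_e:L_a\to L_b$ and $\rho_e:R_a\to R_b$ such that
\[
\rho_er_a=r_b\lambda_e,\qquad m_b\lambda_e=h_{p_e}m_a .
\]
A \emph{solution} is an update $g:G\to G'$ with arrows $y_a:R_a\to G'_{n_a}$ such that
\[
y_ar_a=g_{n_a}m_a,\qquad y_b\rho_e=h'_{p_e}y_a
\]
for all requests and links. A morphism of solutions is a natural transformation under $G$ that commutes with the $y_a$.

\medskip
A link says how the right-hand side of one rule is to be typed by that of another. A node may carry any number of requests, and links need not commute with each other.

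\subsection{The initial solution}

We describe each updated object by the arrows out of it.

\paragraph{Definition}
A \emph{labelling} of $x:G_k\to X$ is a family $y_{a,p}:R_a\to X$, indexed by requests $a$ and arrows $p:n_a\to k$, such that $y_{a,p}r_a=xh_pm_a$ and
\[
y_{b,p}\,\rho_e=y_{a,pp_e}\qquad\text{for all links $e:a\to b$ and all $p:n_b\to k$.}
\]
Labellings form a functor $\Lambda_k:G_k/\C\to\mathbf{Set}$ by post-composition.

\begin{theorem}\label{t:fw}
Every expansive specification has an initial solution $g:G\to G^+$, and $g_k$ represents $\Lambda_k$. If no $n_a$ has an arrow to $k$, then $g_k$ is an isomorphism. If all the arrows $h_pm_a$, for $p:n_a\to k$, factor through a mono $\mu:M\mono G_k$, then $g_k$ is the application at $\mu$ of a rule $M\to M^+$ constructed from the specification and the arrows $L_a\to M$ alone.
\end{theorem}

\begin{proof}
For $p:n_a\to k$, let $T_{a,p}(x)$ be the set of $y:R_a\to X$ with $yr_a=xh_pm_a$. This functor is represented by the PO of $r_a$ and $h_pm_a$. For $e:a\to b$ and $p:n_b\to k$, the map $y\mapsto y\rho_e$ is a natural transformation $T_{b,p}\to T_{a,pp_e}$, because
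\[
y\rho_er_a=yr_b\lambda_e=xh_pm_b\lambda_e=xh_{pp_e}m_a .
\]
By definition, $\Lambda_k$ is the limit of this finite diagram of representable functors. It is therefore represented by a finite colimit $g_k:G_k\to G_k^+$ in $G_k/\C$, with a universal labelling $\eta^k$. In particular, $g_k$ and the $\eta^k_{a,p}$ are jointly epic. If the diagram is empty, $g_k$ is an isomorphism.

For $p':k\to l$, the family $(\eta^l_{a,p'p})_{a,p}$ is a labelling of $g_lh_{p'}$. So there is a unique $h^+_{p'}:G_k^+\to G_l^+$ with
\[
h^+_{p'}g_k=g_lh_{p'},\qquad h^+_{p'}\eta^k_{a,p}=\eta^l_{a,p'p}.
\]
Uniqueness makes $G^+$ a functor. Put $y_a=\eta^{n_a}_{a,\id}$. Then $\eta^k_{a,p}=h^+_py_a$, and $(g,y)$ is a solution.

Let $(g':G\to G',y')$ be another solution. The family $(h'_py'_a)_{a,p}$ is a labelling of $g'_k$. It gives a unique $z_k:G_k^+\to G'_k$ with $z_kg_k=g'_k$ and $z_k\eta^k_{a,p}=h'_py'_a$, and any morphism of solutions must satisfy these equations. For $p':k\to l$, the arrows $h'_{p'}z_k$ and $z_lh^+_{p'}$ both give $g'_lh_{p'}$ on $g_k$ and $h'_{p'p}y'_a$ on $\eta^k_{a,p}$. They are therefore equal, so $z$ is the unique morphism of solutions.

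Finally, write $h_pm_a=\mu m_{a,p}$. Since $\mu$ is monic, $m_{b,p}\lambda_e=m_{a,pp_e}$. We can thus repeat the first paragraph in $M/\C$, with $m_{a,p}$ in place of $h_pm_a$, to obtain $M\to M^+$. The labellings of $x$ are exactly those of $x\mu$. Hence extensions of $x$ to $G_k^+$ correspond naturally to extensions of $x\mu$ to $M^+$, which is the UP of the PO.
\end{proof}

For sets or graphs, $M$ can be the union of the images of the matches, so the propagated rule is computed without inspecting the rest of $G_k$.

\subsection{Partial families of forward factorizations}

Now let $G$ be ordered, and let $r:L\to R$ have an instance $m:L\mono G_0$. Write $g_0:G_0\to Q_0$ and $q_0:R\to Q_0$ for their PO.

\paragraph{Definition}
Following \cite{HO}, a \emph{factorization} at $s>0$ consists of $r_s:L\to L_s$, $r_s^+:L_s\to R$ and $\tau_s:L_s\to G_s$ with $r_s^+r_s=r$ and $\tau_sr_s=h_{0s}m$. Its \emph{prescribed result} is the PO $g_s:G_s\to Q_s$, $q_s:R\to Q_s$ of $\tau_s$ and $r_s^+$. Factorizations at $s<t$ are \emph{composable} if some $\ell:L_s\to L_t$ satisfies
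\[
\ell r_s=r_t,\qquad r_t^+\ell=r_s^+,\qquad \tau_t\ell=h_{st}\tau_s .
\]
Given factorizations at a set $S$ of nodes strictly above $0$, a \emph{realization} is an update $G\to G'$ whose component at each $s\in S\cup\{0\}$ is $g_s:G_s\to Q_s$ and which satisfies $h'_{0s}q_0=q_s$.

\medskip
In a realization, $h'_{st}g_s=g_th_{st}$ and $h'_{st}q_s=q_t$, and these equations determine $h'_{st}$. The update built in \cite{HO} is the realization of a composable family given at all nodes above $0$.

Any family on $S$ defines a specification. Its requests are $(0,r,m)$ and the $(s,r_s^+,\tau_s)$, and it has a link $0\to s$ with $\lambda=r_s$ and $\rho=\id_R$ for each $s\in S$. For $k\ge0$, a labelling of $x:G_k\to X$ is then a single arrow $y:R\to X$ such that $yr=xh_{0k}m$ and
\begin{equation}\label{e:fwlab}
yr_s^+=xh_{sk}\tau_s\qquad(s\in S,\ s\le k).
\end{equation}

The family also yields a factorization at every $k>0$. Let $\bar L_k$ be the coproduct in $L/\C$ of the $r_s$ with $s\in S$ and $s\le k$. The arrows $r_s^+$ and $h_{sk}\tau_s$ induce $\bar r_k^+:\bar L_k\to R$ and $\bar\tau_k:\bar L_k\to G_k$ under $L$. We call this the \emph{accumulated} family. It is composable, by the canonical arrows $\bar L_k\to\bar L_l$ for $k\le l$.

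\begin{theorem}\label{t:fwexact}
In an ordered hierarchy, let arbitrary factorizations of an expansive rule be given at any set $S$ of nodes strictly above the origin. The initial solution realizes the accumulated family; in particular, it rewrites the origin to $Q_0$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] The given family has a realization.
\item[(b)] $g_th_{st}\tau_s=q_tr_s^+$ for all $s<t$ consecutive in $S$.
\item[(c)] The initial solution realizes the given family.
\item[(d)] Some composable family on all nodes $k>0$ has the same prescribed results on $S$, up to isomorphism.
\end{enumerate}
\end{theorem}

\begin{proof}
At $k=0$ there is no equation (\ref{e:fwlab}), so $G_0^+=Q_0$. At $k>0$, the UP of the coproduct shows that $y$ is a labelling if and only if $y\bar r_k^+=x\bar\tau_k$. So $G_k^+$ is the PO of $\bar\tau_k$ and $\bar r_k^+$, with universal labelling $h^+_{0k}q_0$. This proves the first claim.

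(a)$\Rightarrow$(b). We have $g_th_{st}\tau_s=h'_{st}g_s\tau_s=h'_{st}q_sr_s^+=q_tr_s^+$.

(b)$\Rightarrow$(c). Let $s<t$ be consecutive in $S$, with $t\le k$, and suppose that (\ref{e:fwlab}) holds for $t$. There is then $z:Q_t\to X$ with $zg_t=xh_{tk}$ and $zq_t=y$. By (b),
\[
yr_s^+=zq_tr_s^+=zg_th_{st}\tau_s=xh_{sk}\tau_s ,
\]
so (\ref{e:fwlab}) holds for $s$. Now take $k\in S$. By descent along chains of consecutive nodes, the equation $yr_k^+=x\tau_k$ implies all of (\ref{e:fwlab}). Pre-composing it with $r_k$ gives $yr=xh_{0k}m$. Hence $Q_k$ represents $\Lambda_k$, with universal labelling $q_k$, and the link $0\to k$ gives $h^+_{0k}q_0=q_k$.

(c)$\Rightarrow$(d). Take the accumulated family and use the first claim.

(d)$\Rightarrow$(a). A composable family satisfies (b), since
\[
g_th_{st}\tau_s=g_t\tau_t\ell=q_tr_t^+\ell=q_tr_s^+ .
\]
By (b)$\Rightarrow$(c) it has a realization, and this also realizes the given family.
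\end{proof}

\subsection{Examples}

In $\mathbf{Set}$, take the chain $0<1<2$ with $L=G_0=G_1=G_2=\{a,b\}$ and identity arrows. Let $r$ merge $a$ with $b$ and add an element $n$. Let $L_1=L_2=\{a,b,n\}$, with $\tau_1(n)=a$ and $\tau_2(n)=b$. These factorizations are not composable: $r_2^+\ell=r_1^+$ forces $\ell(n)=n$, and then $\tau_2\ell\ne h_{12}\tau_1$. But $Q_2$ is a singleton, so (b) holds and they have a realization.

If $r$ only adds $n$, the same typings violate (b) and no realization exists. The initial solution resolves the conflict by merging $a$ and $b$ in $G_2$.

For finite graphs, (b) is tested by computing POs and comparing maps, which takes polynomial time. Composability, by contrast, is NP-complete. Let $L$ and $G_0$ be empty, let $R=G_1=G_2$ be a single node with a loop, and let $L_2$ be the triangle with edges in both directions. The factorizations through $L_1$ and $L_2$ are composable exactly when $L_1$ is $3$-colourable.

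\section{Backward propagation}

In this section we consider restrictive rules. The construction is not the formal dual of the previous one, because each request constrains only the part of an object that lies over its match, and these parts vary from one request to another.

\subsection{Restrictive specifications}

\paragraph{Definition}
A \emph{restrictive specification} consists of finitely many requests and links. A \emph{request} $a$ is a node $n_a$, a rule $r_a:K_a\to L_a$ and a mono $m_a:L_a\mono G_{n_a}$. A \emph{link} $e:a\to b$ consists of $p_e:n_a\to n_b$, $\lambda_e:L_a\to L_b$ and $\kappa_e:K_a\to K_b$ such that
\[
r_b\kappa_e=\lambda_er_a,\qquad m_b\lambda_e=h_{p_e}m_a .
\]
A \emph{solution} is an update $g:G'\to G$ with arrows $y_a:g_{n_a}^{-1}(L_a)\to K_a$ such that
\[
r_ay_a=g_{n_a}|,\qquad y_b\,(h'_{p_e}|)=\kappa_ey_a
\]
for all requests and links. A morphism from a solution $(g',y')$ to a solution $(g,y)$ is a natural transformation $z$ over $G$ with $y_a\,(z_{n_a}|)=y'_a$.

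\medskip
The arrow $y_a$ records which clone each surviving element has become. We do not require either square of a link to be a PB.

\subsection{The final solution}

For $x:X\to G_k$ and $p:k\to n_a$, put $X_{a,p}=(h_px)^{-1}(L_a)$, and let $x_{a,p}:X_{a,p}\to L_a$ be the restriction of $h_px$. A link $e:a\to b$ gives an inclusion $j_{e,p}:X_{a,p}\mono X_{b,p_ep}$ with $x_{b,p_ep}\,j_{e,p}=\lambda_ex_{a,p}$.

\paragraph{Definition}
A \emph{labelling} of $x$ is a family $y_{a,p}:X_{a,p}\to K_a$ such that $r_ay_{a,p}=x_{a,p}$ and
\[
y_{b,p_ep}\,j_{e,p}=\kappa_e\,y_{a,p}\qquad\text{for all links $e:a\to b$ and all $p:k\to n_a$.}
\]
Labellings form a functor $\Lambda_k:(\C/G_k)^{\mathrm{op}}\to\mathbf{Set}$ by pre-composition with restricted arrows.

\begin{theorem}\label{t:bw}
Every restrictive specification has a final solution $g:G^-\to G$, and $g_k$ represents $\Lambda_k$. If $k$ has no arrow to any $n_a$, then $g_k$ is an isomorphism. If $\mu:M\mono G_k$ contains all the subobjects $h_p^{-1}(L_a)$, for $p:k\to n_a$, then $g_k$ is the application at $\mu$ of the rule $M^-\to M$ that represents the restriction of $\Lambda_k$ to $\C/M$.
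\end{theorem}

\begin{proof}
For $p:k\to n_a$ and $e:a\to b$, define
\begin{align*}
T_{a,p}(x)&=\{y:X_{a,p}\to K_a \;:\; r_ay=x_{a,p}\},\\
T_{e,p}(x)&=\{y:X_{a,p}\to K_b \;:\; r_by=\lambda_ex_{a,p}\}.
\end{align*}
By (\ref{e:pbc}), $T_{a,p}$ is represented by the PB along $h_p$ of the PBC of $r_a$ and $m_a$. The functor $T_{e,p}$ has the same form, with $r_a$ replaced by the PB of $r_b$ along $\lambda_e$, so it is representable too. The maps $y\mapsto\kappa_ey$ and $y\mapsto yj_{e,p}$ give cospans
\[
T_{a,p}\longrightarrow T_{e,p}\longleftarrow T_{b,p_ep}.
\]
By definition, $\Lambda_k$ is the limit of the finite diagram formed by the $T_{a,p}$ and these cospans. It is therefore represented by a finite limit $g_k:G_k^-\to G_k$ in $\C/G_k$, with a universal labelling $\eta^k$. If the diagram is empty, $g_k$ is an isomorphism.

For $p':k\to l$, the family $(\eta^k_{a,pp'})_{a,p}$ is a labelling of $h_{p'}g_k$. So there is a unique $h^-_{p'}:G_k^-\to G_l^-$ with
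\[
g_lh^-_{p'}=h_{p'}g_k,\qquad \eta^l_{a,p}\,(h^-_{p'}|)=\eta^k_{a,pp'} .
\]
Uniqueness makes $G^-$ a functor. Put $y_a=\eta^{n_a}_{a,\id}$. Then $\eta^k_{a,p}=y_a\,(h^-_p|)$, and $(g,y)$ is a solution.

Let $(g':G'\to G,y')$ be another solution. The arrows $y'_a\,(h'_p|)$ form a labelling of $g'_k$. Let $z_k:G'_k\to G_k^-$ be the arrow that classifies it; any morphism of solutions must have these components. For $p':k\to l$, both $h^-_{p'}z_k$ and $z_lh'_{p'}$ classify the labelling of $h_{p'}g'_k$ formed by the arrows $y'_a\,(h'_{pp'}|)$. They are therefore equal, so $z$ is the unique morphism of solutions.

Finally, put $M^-=g_k^{-1}(M)$, which represents the restriction of $\Lambda_k$ to $\C/M$. For any $x:X\to G_k$, every $X_{a,p}$ lies in $x^{-1}(M)$. Hence $x$ and its restriction to $x^{-1}(M)$ have the same labellings. Restriction is thus a bijection from arrows $X\to G_k^-$ over $G_k$ to arrows $x^{-1}(M)\to M^-$ over $M$. This is (\ref{e:pbc}).
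\end{proof}

\subsection{Partial families of backward factorizations}

Let $G$ be ordered, and let $r:K\to L$ have an instance $m:L\mono G_0$, with PBC $q_0:K\mono Q_0$, $g_0:Q_0\to G_0$. For $k\le0$, let $\mu_k:M_k\mono G_k$ be the subobject $h_{k0}^{-1}(L)$. Write $\hat h_{kl}:M_k\to M_l$ and $\hat h_k:M_k\to L$ for the restrictions of $h_{kl}$ and $h_{k0}$.

\paragraph{Definition}
Following \cite{HO}, a \emph{factorization} at $s<0$ consists of $r_s^-:K\to L_s$, $r_s:L_s\to L$ and $\tau_s:M_s\to L_s$ with $r_sr_s^-=r$ and $r_s\tau_s=\hat h_s$. Its \emph{prescribed result} consists of the PB $\hat r_s:K_s\to M_s$, $\kappa_s:K_s\to K$ of $\tau_s$ and $r_s^-$, together with the PBC $q_s:K_s\mono Q_s$, $g_s:Q_s\to G_s$ of $\hat r_s$ and $\mu_s$. Factorizations at $s<t$ are \emph{composable} if some $\ell:L_s\to L_t$ satisfies
\[
r_t\ell=r_s,\qquad \ell r_s^-=r_t^-,\qquad \ell\tau_s=\tau_t\hat h_{st}.
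\]
Given factorizations at a set $S$ of nodes strictly below $0$, a \emph{realization} is an update $G'\to G$ whose component at each $s\in S\cup\{0\}$ is $g_s:Q_s\to G_s$ and which satisfies $h'_{s0}q_s=q_0\kappa_s$ for $s\in S$.

\medskip
The associated specification has the requests $(0,r,m)$ and $(s,\hat r_s,\mu_s)$, and a link $s\to0$ with $\lambda=\hat h_s$ and $\kappa=\kappa_s$ for each $s\in S$. For $k\le0$ and $x:X\to G_k$, all the subobjects $X_{a,p}$ equal $x^{-1}(M_k)$. Let $\hat x:x^{-1}(M_k)\to M_k$ be the restriction of $x$. By the UP of the $K_s$, a labelling of $x$ amounts to a single arrow $y:x^{-1}(M_k)\to K$ such that $ry=\hat h_k\hat x$ and
\begin{equation}\label{e:bwlab}
r_s^-y=\tau_s\hat h_{ks}\hat x\qquad(s\in S,\ s\ge k).
\end{equation}

For $k<0$, let $\bar L_k$ be the product in $\C/L$ of the $r_s$ with $s\in S$ and $s\ge k$. The arrows $r_s^-$ and $\tau_s\hat h_{ks}$ induce $\bar r_k^-:K\to\bar L_k$ and $\bar\tau_k:M_k\to\bar L_k$ over $L$. This \emph{accumulated} family is composable, by the projections $\bar L_k\to\bar L_l$ for $k\le l$.

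\begin{theorem}\label{t:bwexact}
In an ordered hierarchy, let arbitrary factorizations of a restrictive rule be given at any set $S$ of nodes strictly below the origin. The final solution realizes the accumulated family; in particular, it rewrites the origin to $Q_0$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(a)] The given family has a realization.
\item[(b)] $\tau_t\hat h_{st}\hat r_s=r_t^-\kappa_s$ for all $s<t$ consecutive in $S$.
\item[(c)] The final solution realizes the given family.
\item[(d)] Some composable family on all nodes $k<0$ has the same prescribed results on $S$, up to isomorphism.
\end{enumerate}
\end{theorem}

\begin{proof}
At $k=0$, (\ref{e:pbc}) gives $G_0^-=Q_0$. At $k<0$, an arrow $y$ is a labelling if and only if $\bar r_k^-y=\bar\tau_k\hat x$. Labellings are thus arrows over $M_k$ from $x^{-1}(M_k)$ to the PB of $\bar\tau_k$ and $\bar r_k^-$. By (\ref{e:pbc}), they are represented by the prescribed result of the accumulated factorization. The universal labelling is the projection of that PB to $K$. It is also the restriction of $h^-_{k0}$, by the construction of $G^-$. This proves the first claim.

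(a)$\Rightarrow$(b). We have $g_th'_{st}q_s=h_{st}\mu_s\hat r_s=\mu_t\hat h_{st}\hat r_s$. Since a PBC square is a PB, there is $w:K_s\to K_t$ with $q_tw=h'_{st}q_s$ and $\hat r_tw=\hat h_{st}\hat r_s$. Then
\[
q_0\kappa_tw=h'_{t0}q_tw=h'_{s0}q_s=q_0\kappa_s ,
\]
so $\kappa_tw=\kappa_s$, as $q_0$ is monic. Hence $\tau_t\hat h_{st}\hat r_s=\tau_t\hat r_tw=r_t^-\kappa_tw=r_t^-\kappa_s$.

(b)$\Rightarrow$(c). Let $s<t$ be consecutive in $S$, with $k\le s$, and suppose that (\ref{e:bwlab}) holds for $s$. There is then $z:x^{-1}(M_k)\to K_s$ with $\hat r_sz=\hat h_{ks}\hat x$ and $\kappa_sz=y$. By (b),
\[
r_t^-y=r_t^-\kappa_sz=\tau_t\hat h_{st}\hat r_sz=\tau_t\hat h_{kt}\hat x ,
\]
so (\ref{e:bwlab}) holds for $t$. For $k\in S$, the equation $r_k^-y=\tau_k\hat x$ therefore implies all of (\ref{e:bwlab}). Post-composing it with $r_k$ gives $ry=\hat h_k\hat x$. As in the first paragraph, $Q_k$ then represents $\Lambda_k$ and $h^-_{k0}q_k=q_0\kappa_k$.

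(c)$\Rightarrow$(d). Take the accumulated family and use the first claim.

(d)$\Rightarrow$(a). A composable family satisfies (b), since
\[
\tau_t\hat h_{st}\hat r_s=\ell\tau_s\hat r_s=\ell r_s^-\kappa_s=r_t^-\kappa_s .
\]
By (b)$\Rightarrow$(c) it has a realization, and this also realizes the given family.
\end{proof}

In the proof of (a)$\Rightarrow$(b), the arrow $w$ is determined by its two projections, and it determines $h'_{st}$ by (\ref{e:pbc}). For a composable family on all nodes below $0$, we therefore recover the update of \cite{HO}.

\subsection{Example}

Take the diamond $k<s<0$, $k<t<0$, with a singleton set at each node, and clone the element of $G_0$ into $K=\{1,2,3\}$. Let $L_s$ be the partition $\{\{1,2\},\{3\}\}$, with $\tau_s$ choosing $\{1,2\}$. Let $L_t$ be the partition $\{\{1\},\{2,3\}\}$, with $\tau_t$ choosing $\{2,3\}$. Nothing is specified at $k$.

Since $s$ and $t$ are incomparable, (b) is vacuous. The final solution has $G_s^-=\{1,2\}$, $G_t^-=\{2,3\}$ and $G_k^-=\{2\}$. The missing factorization could not have been replaced by the trivial one, $L_k=L$: that would create three clones at $k$, of which only one can be typed by both $G_s^-$ and $G_t^-$.

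\section{Rewriting general hierarchies}

In this section we show that the universal updates retain the in-place property of \cite{HO}, and we combine the two directions of propagation.

\subsection{In-place update}

A shape is \emph{acyclic} if its non-identity arrows form no cycle. Every poset is acyclic.

\begin{proposition}
Over an acyclic shape, the updates of Theorems \ref{t:fw} and \ref{t:bw} can be performed by replacing each object once, together with its incident arrows, so that every intermediate diagram is a hierarchy.
\end{proposition}

\begin{proof}
Consider $g:G\to G^+$. Let $U$ be a set of nodes that contains the target of every arrow whose source it contains. Put $G_k^+$ at the nodes of $U$ and $G_k$ elsewhere. Send $p:k\to l$ to $h_p^+$ if $k\in U$, to $h_p$ if $l\notin U$, and to $g_lh_p$ otherwise. Naturality of $g$ makes this a functor. By acyclicity, we can enlarge $U$ from the empty set to all nodes, one node at a time. The restrictive case is dual.
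\end{proof}

\subsection{Rules given by spans}

For a single span $L\leftarrow K\to R$ in an ordered hierarchy, Theorem \ref{t:bwexact} supplies the instance $K\mono Q_0$ and leaves the objects strictly above the origin unchanged. Theorem \ref{t:fwexact} then applies. Several spans can also be applied together.

\paragraph{Definition}
Let $\mathbf S$ be a full subcategory of the shape of $G$. A \emph{rule hierarchy on $\mathbf S$} is a span $L\leftarrow K\to R$ of functors $\mathbf S\to\C$. An \emph{instance} is a natural transformation $m:L\to G|_{\mathbf S}$ with monic components.

\medskip
When $\mathbf S=\HH$ is a poset, these are the rule hierarchies of \cite{HO2}. They are applied there node by node, on the condition that unique retyping arrows exist between the PBCs.

\begin{theorem}\label{t:span}
For every hierarchy $G$, every rule hierarchy on a full subcategory $\mathbf S$ and every instance $m$, a final solution followed by an initial solution gives updates $G\leftarrow G^-\to G^+$ and natural transformations $m^-:K\to G^-|_{\mathbf S}$ and $m^+:R\to G^+|_{\mathbf S}$. At each node $s$ of $\mathbf S$, the square formed by $K_s,L_s,G_s^-,G_s$ is a PB and the square formed by $K_s,R_s,G_s^-,G_s^+$ is a PO. If the naturality squares of $m$ are PBs, the first square is a PBC.
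\end{theorem}

\begin{proof}
Take the restrictive specification with one request for each node of $\mathbf S$ and one link for each arrow of $\mathbf S$. Let $(g,y)$ be its final solution, and fix $s$ in $\mathbf S$.

Suppose that $x:X\to G_s$ satisfies $X_{t,p}=X_{s,\id}$ for all $p:s\to t$ in $\mathbf S$. A labelling of $x$ must then have $y_{t,p}=K(p)\,y_{s,\id}$. Conversely, this formula defines a labelling from any element of $T_{s,\id}(x)$, because $K$ is a functor and $K\to L$ is natural. So $\Lambda_s(x)\cong T_{s,\id}(x)$.

The supposition holds whenever $x$ factors through $m_s$, since each $X_{t,p}$ is then all of $X$. Thus composition with $y_s$ is a bijection from arrows $X\to g_s^{-1}(L_s)$ over $L_s$ to arrows $X\to K_s$ over $L_s$, and $y_s$ is an isomorphism. Let $m_s^-$ be $y_s^{-1}$ followed by the inclusion in $G_s^-$. This gives the PB, and the link equations say that $m^-$ is natural. If the naturality squares of $m$ are PBs, the supposition holds for every $x$, so $G_s^-$ is the PBC.

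Now form the expansive specification on $G^-$ given in the same way by $K\to R$ and $m^-$, and take its initial solution. A labelling at $s$ must have $y_{t,p}=y_{s,\id}\,R(p)$ for $p:t\to s$, and this formula defines a labelling from any element of $T_{s,\id}$. So $G_s^+$ is the PO. The link equations say that the arrows $m_s^+:R_s\to G_s^+$ are natural.
\end{proof}

When the naturality squares are PBs, which is the sufficient condition for applicability noted in \cite{HO2}, we recover on $\mathbf S$ the node-by-node result. Otherwise the two can differ, because here an unmatched element is cloned or deleted along with its type.

\section{Frozen objects}

In this section no factorization is given. We fix an ordered hierarchy and a rule $r$ with an instance $m$ at the origin. We also fix a non-empty set $F$ of \emph{frozen} nodes, strictly above the origin if $r$ is expansive and strictly below it if $r$ is restrictive. We regard $F$ as a poset with the induced order.

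\subsection{Typings}

\paragraph{Definition}
An update \emph{respects} $F$ if its component at the origin is the rewrite by $r$ and its components at $F$ are isomorphisms.

For expansive $r:L\to R$, a \emph{typing} at $f\in F$ is an arrow $\varphi_f:R\to G_f$ with $\varphi_fr=h_{0f}m$. A family of typings is \emph{compatible} if $h_{ff'}\varphi_f=\varphi_{f'}$ for all $f\le f'$.

For restrictive $r:K\to L$, a typing is an arrow $\varphi_f:M_f\to K$ with $r\varphi_f=\hat h_f$, and compatibility means $\varphi_{f'}\hat h_{ff'}=\varphi_f$.

\begin{lemma}\label{l:cone}
An update that respects $F$ exists if and only if there is a compatible family of typings.
\end{lemma}

\begin{proof}
Given such an update $g$, in the expansive case put $\varphi_f=g_f^{-1}h'_{0f}q_0$. In the restrictive case, $h'_{f0}g_f^{-1}\mu_f$ lies over $m\hat h_f$, so it equals $q_0\varphi_f$ for a unique typing $\varphi_f$. Naturality of $g$ gives compatibility.

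Conversely, factorize $r$ at each $f$ with $r_f=r$, the other factor an identity, and $\tau_f=\varphi_f$. The prescribed result is $G_f$ itself. Condition (b) of Theorem \ref{t:fwexact} or \ref{t:bwexact} is exactly compatibility, so there is a realization.
\end{proof}

In the expansive case, a compatible family is a cone from $r$ to a diagram $F\to L/\C$. In the restrictive case, it is a cocone to $r$ from a diagram $F\to\C/L$. Every such diagram occurs: adjoin an origin to $F$, with $G_0=L$ and $m=\id$.

\subsection{Checking frozen objects separately}

\paragraph{Definition}
An expansive rule is \emph{tame} if it is an epi followed by a split mono. A restrictive rule is \emph{tame} if it is a split epi followed by a mono.

\medskip
Pure merges and pure deletions are tame, as is every restrictive rule on finite sets. The rule $\emptyset\to\{n\}$ is not.

\begin{lemma}\label{l:tame}
An expansive rule $r:L\to R$ is tame if and only if there is $u:R\to R$ such that $ur=r$ and such that $\alpha r=\beta r$ always implies $\alpha u=\beta u$.
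\end{lemma}

\begin{proof}
If $r=\sigma\varepsilon$, with $\varepsilon$ epic and $\pi\sigma=\id$, take $u=\sigma\pi$.

Conversely, taking $\alpha=u$ and $\beta=\id$ shows that $u$ is idempotent. Since $L/\C$ has coequalizers, $u$ splits as $u=\sigma\pi$ with $\pi\sigma=\id$. Put $\varepsilon=\pi r$, so that $r=\sigma\varepsilon$. If $\alpha\varepsilon=\beta\varepsilon$, then $\alpha\pi u=\beta\pi u$. As $\pi u\sigma=\id$, we get $\alpha=\beta$. So $\varepsilon$ is epic.
\end{proof}

For a finite set $X$, let $X\cdot R$ be the coproduct in $L/\C$ of $X$ copies of $r$. Write $\iota_i:R\to X\cdot R$ for its injections and $\nabla:X\cdot R\to R$ for its codiagonal. This construction is functorial in $X$, and $\nabla$ is natural.

\begin{theorem}\label{t:local}
For an expansive (resp.\ restrictive) rule $r$ and a non-empty finite poset $F$, the following are equivalent.
\begin{enumerate}
\item[(a)] In every ordered hierarchy with an instance of $r$ and frozen poset $F$, if each frozen node has a typing, then some update respects $F$.
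\item[(b)] The rule $r$ is tame, or every connected component of $F$ has a least (resp.\ greatest) element.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{l:cone} and the remark after it, (a) is a statement about diagrams in $L/\C$ or in $\C/L$. We treat the expansive case using only POs; the same argument in $\C^{\mathrm{op}}$ gives the restrictive case.

Assume (b), and choose a typing $\varphi_f$ at each $f$. If $r$ is tame, take $u$ from Lemma \ref{l:tame}. The $\varphi_fu$ are typings. Since $h_{ff'}\varphi_fr=\varphi_{f'}r$, we have $h_{ff'}\varphi_fu=\varphi_{f'}u$, so they are compatible. If instead each component has a least element $i$, use the typings $h_{if}\varphi_i$ on that component.

Assume (a), and suppose that some component has no least element. Then two distinct minimal elements $i,j$ have a common upper bound $t$. Indeed, otherwise each element would lie above exactly one minimal element, and that element would be constant on each component.

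Let $X_f$ be the set of minimal elements $\le f$. Put $G_f=X_f\cdot R$, with the arrows induced by inclusion. Each $X_f$ is non-empty, so each frozen node has a typing. By (a) there is a compatible family $\varphi$. We have $G_i=G_j=R$ and $\iota_i\varphi_i=\varphi_t=\iota_j\varphi_j$. Applying $\nabla$ gives $\varphi_i=\varphi_j$. Call this arrow $u$; it satisfies $ur=r$.

If $\alpha r=\beta r$, there is an arrow out of $G_t$ that equals $\alpha$ on copy $i$ and $\beta$ on the other copies. Applying it to $\iota_iu=\iota_ju$ gives $\alpha u=\beta u$. By Lemma \ref{l:tame}, $r$ is tame.
\end{proof}

\subsection{The complexity of finding factorizations}

Let $\C$ now be the category of finite sets, of finite simple directed graphs (loops allowed), or of finite directed multigraphs. By the \emph{elements} of an object we mean respectively its members, its nodes, or its nodes and edges. In each case an arrow is determined by its action on elements, and the elements of a PO are computed as in $\mathbf{Set}$.

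\paragraph{Definition}
Fix a rule $r$ and a non-empty class $\mathcal F$ of non-empty finite posets. An input of $\mathrm{Frozen}(r,\mathcal F)$ is an ordered hierarchy, an instance of $r$ and a frozen set whose poset is promised to lie in $\mathcal F$. The question is whether some update respects the frozen set.

\medskip
We use two results on the constraint satisfaction problem (CSP), in which relations are given as lists of tuples. The hypergraph of a CSP instance has the variables as vertices and the constraint scopes as hyperedges. Its \emph{submodular width} is the supremum, over monotone submodular functions $b$ on sets of vertices with $b(\emptyset)=0$ and $b\le1$ on hyperedges, of the minimum over tree decompositions of the largest value of $b$ on a bag.
\begin{itemize}
\item (Marx \cite{Marx}.) Assume the Exponential Time Hypothesis (ETH). The CSP restricted to a recursively enumerable class of hypergraphs is fixed-parameter tractable in the number of variables if and only if the class has bounded submodular width.
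\item (Bulatov \cite{Bul}, Zhuk \cite{Zhuk}.) Let $\Gamma$ be a finite set of relations on a non-empty finite domain. The problem $\mathrm{CSP}(\Gamma)$ is in P if $\Gamma$ is preserved by a \emph{weak near-unanimity} operation, that is, an operation of arity at least $2$ with $w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y)$. Otherwise it is NP-complete.
\end{itemize}

To a poset $F$ we associate the hypergraph $\mathcal H(F)$ with vertex set $F$ and hyperedges ${\uparrow}f=\{f':f'\ge f\}$ for $f\in F$. To a restrictive rule $r:K\to L$ on graphs we associate a set $\Gamma_r$ of relations on the nodes of $K$. For each node $v$ of $L$, it contains the set $U_v$ of nodes over $v$. For each edge $d$ of $L$, it contains the set $E_d$ of source--target pairs of the edges over $d$.

\begin{theorem}\label{t:complexity}
Let $\C$ be one of the three categories above, and fix $r$ and $\mathcal F$.
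\begin{enumerate}
\item If $r$ is tame, $\mathrm{Frozen}(r,\mathcal F)$ is in P.
\item If $r$ is expansive and not tame, $\mathrm{Frozen}(r,\mathcal F)$ is polynomial-time equivalent to the CSP restricted to the hypergraphs $\mathcal H(F)$, $F\in\mathcal F$. It is NP-complete if $\mathcal F$ contains all non-empty finite posets with no three-element chain. Under ETH, for recursively enumerable $\mathcal F$, it is fixed-parameter tractable in $|F|$ if and only if these hypergraphs have bounded submodular width.
\item If $r$ is restrictive and not tame, then, whatever $\mathcal F$ is, $\mathrm{Frozen}(r,\mathcal F)$ is in P if a weak near-unanimity operation preserves $\Gamma_r$, and is NP-complete otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{l:cone} puts the problem in NP.

(1) By Theorem \ref{t:local}, it suffices to find a typing at each frozen node. For expansive $r$ we can list all typings in polynomial time, since $R$ is fixed. For restrictive $r$, a typing exists if and only if $\hat h_f$ factors through the monic part of $r$, which is checked on each node and edge.

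(2) Let $\mathrm{Lim}$ be the problem of deciding whether a diagram $X$ of finite sets over some $F\in\mathcal F$ has a non-empty limit. Taking $X_f$ to be the set of typings at $f$ reduces $\mathrm{Frozen}(r,\mathcal F)$ to $\mathrm{Lim}$.

Conversely, given $X$, put $G_0=L$, $m=\id$ and $G_f=X_f\cdot R$. An element $(\xi_f)$ of $\lim X$ gives compatible typings $\iota_{\xi_f}$. We must show that any compatible family $\varphi$ gives an element of $\lim X$, although $\varphi_f$ may spread $R$ over several copies.

No $X_f$ is empty, since otherwise $\varphi_f:R\to L$ would make $r$ a split mono, hence tame. Let $N$ be the set of elements of $R$ outside the image of $r$. The elements of $G_f$ are then those of the image of $r$, together with the pairs in $X_f\times N$. By naturality of $\nabla$, the arrow $u=\nabla\varphi_f:R\to R$ is constant on each component of $F$, and $ur=r$. Fix a component. If $u$ sent every element into the image of $r$, then $\alpha r=\beta r$ would imply $\alpha u=\beta u$, and $r$ would be tame by Lemma \ref{l:tame}. So there is an element $v$ with $u(v)\in N$. For each $f$ in the component, $\varphi_f(v)=(\xi_f,u(v))$ for a unique $\xi_f\in X_f$. Compatibility of $\varphi$ shows that $X_f\to X_{f'}$ sends $\xi_f$ to $\xi_{f'}$. Doing this on each component gives an element of $\lim X$.

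We next compare $\mathrm{Lim}$ with the CSP. Given $X$, impose on the scope ${\uparrow}f$ the relation that has one tuple for each $\xi\in X_f$, listing the images of $\xi$ in the sets $X_{f'}$ with $f'\ge f$. The solutions of this instance are the elements of $\lim X$.

Given a CSP instance with hypergraph $\mathcal H(F)$, we can recover $F$, because ${\uparrow}f$ is the smallest hyperedge containing $f$. Let $X_f$ be the set of assignments to ${\uparrow}f$ that satisfy every constraint whose scope lies in ${\uparrow}f$. It is a subset of a listed relation, so it can be computed in polynomial time. Restriction of assignments makes $X$ a diagram whose limit is the set of solutions.

All four reductions preserve $F$, so Marx's theorem gives the last claim of (2). For NP-hardness, take a non-empty loop-free undirected graph, and order its edges and vertices by placing each edge below its two ends. Assign three colours to each vertex and the six pairs of distinct colours to each edge, with the projections as arrows. The limit is the set of proper $3$-colourings.

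(3) Since $r$ is not tame, $\C$ is a category of graphs and $K$ has a node. Let $\theta:Y\to L$ be the colimit over $F$ of the arrows $\hat h_f:M_f\to L$, which can be computed in polynomial time. Compatible typings correspond to arrows $Y\to K$ over $L$. Take the nodes of $Y$ as variables. Impose $U_{\theta(v)}$ on each node $v$, and $E_{\theta(d)}$ on the ends of each edge $d$. This instance of $\mathrm{CSP}(\Gamma_r)$ is satisfiable exactly when such an arrow exists. This proves the polynomial case.

Now suppose that no weak near-unanimity operation preserves $\Gamma_r$, and fix any $F\in\mathcal F$. Every $\theta:Y\to L$ gives an input, namely the constant diagram on $F$, with $G_0=L$ and $m=\id$. It is accepted exactly when $\theta$ factors through $r$.

The input $\theta=\id_L$ is rejected. For if $r$ had a section $\sigma$, we could order the nodes of $L$ linearly, and
\[
w(x_1,x_2,x_3)=\sigma\bigl(\max(r(x_1),r(x_2),r(x_3))\bigr)
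\]
would be a weak near-unanimity operation preserving $\Gamma_r$.

Given an instance of $\mathrm{CSP}(\Gamma_r)$, discard the unconstrained variables. Each constraint $U_v$ or $E_d$ specifies, for each of its variables, a node of $L$ over which the value must lie. If some variable receives two different nodes, the instance is unsatisfiable and we output $\theta=\id_L$. Otherwise, let $Y$ have the variables as nodes, lying over the nodes so specified, and one edge over $d$ for each distinct constraint $E_d$. If $L$ is simple, then so is $Y$. The instance is satisfiable exactly when $Y\to L$ factors through $r$. The Bulatov--Zhuk theorem now gives NP-hardness.
\end{proof}

\subsection{Examples}

Adding one element to a set by the rule $\emptyset\to\{n\}$ is already NP-complete when two layers above it are frozen, even if every frozen set has at most six elements. With a single frozen meta-model, as in \texttt{KAMI}, the problem is in P for every fixed expansive rule in our three categories.

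In the other direction, every restrictive rule on finite sets is easy, whatever is frozen. On graphs, however, consider the rule that clones a looped node into a loop-free triangle with edges in both directions. With just one frozen data graph, deciding whether this rule can be applied is $3$-colouring.

\section{Conclusions}

We have worked with finite hierarchies in a category with PBs, POs and PBCs over monos. In the setting of \cite{HO}, our main result reads as follows.

Take an ordered hierarchy, an expansive or restrictive rule applied at one object, and arbitrary factorizations at any set of the objects that it can reach. There is a universal valid update, which rewrites the origin by the rule and can be performed in place. It produces every prescribed result if and only if one equation holds for each pair of consecutive specified objects. If an equation fails, no valid update realizes the factorizations.

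The universal update exists more generally for any finite family of linked rules of the same kind, over any finite shape. What can be hard is to keep objects frozen without saying how to type the changes, and Theorems \ref{t:local} and \ref{t:complexity} locate this difficulty.

Two questions remain. Our complexity results concern a fixed rule, graphs without attributes and inputs in which no factorization is supplied; we have not classified the problem in which frozen objects and given factorizations occur together. We have also not addressed when a universal update can be undone, which the audit trails of \cite{HO2} would require.

\end{document}
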